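# Smoothed Complexity of Auction and Augmenting Path Algorithms for the Max-Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph with $N$ nodes, auction, preflow-push, and shortest augmenting path algorithms may raise the price (distance label) of a node on the order of $N$ times. In experiments they do so far less often. We show that random supplies reduce this count by a power of $N$ on every graph. Let the arc capacities be arbitrary numbers in $[0,1]$, and let the supplies of all nodes other than sources and sinks be independent, with densities bounded by $\phi\ge1$. Then the length of a shortest augmenting path, maximized over all flows, has expected value $O(\sqrt{\phi}\,N^{3/4}\log N)$. The same bound follows for the number of phases of Dinic's algorithm, and for the number of price increases per node in auction and preflow-push algorithms equipped with a doubling price ceiling. For $\phi\le\sqrt N$, the bound on path length is tight up to the logarithm. For cubic grids of fixed dimension $d\ge3$ with independent uniform capacities and no supplies, we obtain the bound $O(N^{3/4+1/(2d)})$.

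**Key Words.** Network optimization, max-flow problems, auction algorithms, preflow-push algorithms, smoothed analysis.

## 1. Introduction

We consider the max-flow problem in a form that includes supplies. A directed graph $(\mathcal N,\mathcal A)$ has $N\ge2$ nodes, $A\ge 1$ arcs, no loops, and at most one arc $(i,j)$ for each ordered pair of nodes. Each arc has a capacity $c_{ij}\in[0,1]$. Two disjoint sets $X$ and $Y$, either of which may be empty, contain the sources and the sinks. Every other node $i$ is called ordinary and has a real supply $b_i$; a negative supply is a demand. The aim is to move as much flow as possible from sources and supplies to sinks and demands.

The classical problem (Ref. 1) has one source, one sink, and zero supplies. Conversely, a supply $b_i>0$ stands for an arc of capacity $b_i$ from the source to $i$, and a supply $b_i<0$ stands for an arc of capacity $-b_i$ from $i$ to the sink. Problems in image segmentation (Ref. 2) and ground state problems for random-field magnets (Ref. 3) typically have such an arc at almost every node.

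Several standard methods are guided by node prices, which underestimate the distance to a sink or to an unmet demand. They include shortest augmenting path methods (Refs. 4–6), preflow-push methods (Ref. 7), and the auction algorithm of Bertsekas (Ref. 8). Their analysis starts from the fact that a price rises at most $O(N)$ times. This gives $O(NA)$ work for price increases and $O(NA)$ arc saturations, and the latter bound can be attained (Ref. 9). Ref. 8 identifies the work for price increases as a main practical bottleneck. Yet on its largest square grids, with 250,000 nodes, it reports averages of only 22 to 70 price changes per node.

Two kinds of results explain why prices can stay small:

(a) With unit capacities and no supplies, $O(\min\{N^{2/3},A^{1/2}\})$ phases of Dinic's algorithm suffice (Refs. 10, 11). The proof uses the fact that each augmentation moves at least one unit of flow, so it does not apply to real data.

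(b) In suitable random graphs, every matching that is not maximum has a short augmenting path (Refs. 12, 13). The proofs use the expansion of the graph.

In this paper the graph is arbitrary and the data are real. We use the smoothed analysis of Spielman and Teng (Ref. 14), in the bounded-density form of Beier and Vöcking (Ref. 15). An adversary chooses the graph, the capacities, and, for every ordinary node, a probability density bounded by $\phi$. The supplies are then drawn independently from these densities. For example, one may add Gaussian noise of standard deviation $\sigma$ to arbitrary supplies and take $\phi=1/\sigma$. Capacities in $[0,C]$ are covered by replacing $\phi$ with $C\phi$.

Let $\Lambda$ be the length of a shortest augmenting path, maximized over all flows that have an augmenting path. Our main result is that, for $\phi\ge1$,

$$E[\Lambda]=O(\sqrt\phi\,N^{3/4}\log N). \tag{1}$$

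The logarithm can be dropped for graphs of bounded degree. Because $\Lambda$ is a maximum over all flows, the bound is unaffected by the starting flow, by tie-breaking, or by the dependence of the current flow on the random data. It applies directly to the algorithms of Edmonds–Karp and Dinic. It applies to auction and preflow-push algorithms when a ceiling, doubled as needed, limits the nodes that they may select. For $1\le\phi\le\sqrt N$, we show that Eq. (1) is tight up to the logarithm.

We know of no earlier $o(N)$ bound of this type for arbitrary graphs with real capacities. The closest smoothed analysis that we know treats the successive shortest path algorithm for minimum cost flow and perturbs the arc costs (Ref. 16). Our subject is the behavior of the classical methods. Algorithms of a different kind have better asymptotic running times (Refs. 17, 18).

The proof combines three known ideas. The first is the counting of breadth-first layers in Refs. 10, 11. The second is the monotonicity of minimum cuts with respect to supplies (Refs. 19, 20). The third is that shifting $N$ independent, smoothly distributed variables by much less than $N^{-1/2}$ hardly changes their joint distribution, a fact often used for disordered systems (Refs. 21–23). What connects them is that a long shortest augmenting path yields many nested cuts of nearly minimum capacity. A small shift of the supplies must then move the minimum cut across many nodes, which is unlikely.

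In Section 2, we relate augmenting paths to nearly minimum cuts. In Section 3, we prove Eq. (1), and in Section 4 we derive its algorithmic consequences. Section 5 gives the lower bound. Section 6 treats grids in which only the capacities are random. The appendix proves two elementary facts about densities.

## 2. Augmenting Paths and Nearly Minimum Cuts

A flow is a vector $x$ with $0\le x_{ij}\le c_{ij}$ for all arcs; conservation is not required. Missing arcs are given zero capacity and zero flow. The surplus of an ordinary node is

$$g_i=b_i+\sum_j x_{ji}-\sum_j x_{ij}.$$

A node is positive if it is a source or has $g_i>0$. It is negative if it is a sink or has $g_i<0$. The reduced graph contains $(i,j)$ when the residual capacity

$$r_{ij}=c_{ij}-x_{ij}+x_{ji}$$

is positive. Note that $0\le r_{ij}\le2$. An augmenting path is a path of the reduced graph from a positive node to a negative node, and its length is its number of arcs. We set $\Lambda=0$ if no flow has an augmenting path. We write $\Delta$ for the largest number of neighbors of a node, ignoring arc directions.

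A cut is a set $S$ of nodes that contains $X$ and is disjoint from $Y$. For a vector $\mu$ indexed by nodes, $\mu(S)$ denotes the sum of its components over $S$. We set $b_i=g_i=0$ on $X\cup Y$. Up to an additive constant, the capacity of a cut in the equivalent classical problem is

$$F(S)=\sum_{i\in S,\,j\notin S}c_{ij}-b(S).$$

Let $r(S)$ be the sum of $r_{ij}$ over $i\in S$, $j\notin S$, and let $\kappa$ be the net flow out of $X$. The net flow out of $S$ is $b(S)-g(S)+\kappa$, so

$$F(S)=r(S)-g(S)+\kappa. \tag{2}$$

A cut that contains all positive nodes and no negative node maximizes $g(S)$. By Eq. (2), such a cut satisfies

$$F(S)\le\min F+r(S). \tag{3}$$

In particular, if there is no augmenting path, the nodes reachable from positive nodes form a minimum cut.

The function $F$ is submodular:

$$F(S)+F(T)-F(S\cup T)-F(S\cap T)=\sum_{i\in S\setminus T,\ j\in T\setminus S}(c_{ij}+c_{ji})\ge0. \tag{4}$$

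Hence a union of minimizers is a minimizer, and $F$ has a largest minimizer. These facts require only $c_{ij}+c_{ji}\ge0$, which will matter in Section 6.

Call a cut $\lambda$-minimum if $F(S)\le\min F+\lambda$. For a set $Z$ of nodes, define

$$V(\lambda,Z)=\max\{\,|(S'\setminus S)\cap Z| : S\text{ and }S'\text{ are }\lambda\text{-minimum cuts}\,\},$$

and write $V(\lambda)=V(\lambda,\mathcal N)$. The quantities $V$ depend on the problem data but not on a flow.

**Proposition 2.1.** Let $\lambda_t=2^{t+1}\min\{2^t,\Delta\}$.

(a) We have
$$\Lambda\le\sum_{t=0}^{\lceil\log_2N\rceil}\big(2+2^{2-t}V(\lambda_t)\big).$$

(b) If the data are random and $E[V(\lambda)]\le B\sqrt\lambda$ for all $\lambda>0$, then
$$E[\Lambda]=O\big(B\log(2\Delta)+\log N\big).$$

**Proof.**

(a) Take a flow whose shortest augmenting path has length $D$. Let $L_k$ be the set of nodes at distance exactly $k$ from the positive nodes in the reduced graph. The sets $L_0,\dots,L_D$ are nonempty. For $0\le k<D$, put

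$$S_k=L_0\cup\dots\cup L_k,\qquad m_k=\max\{|L_k|,|L_{k+1}|\}.$$

The cut $S_k$ contains all positive nodes and no negative node. Every arc of the reduced graph that leaves $S_k$ goes from $L_k$ to $L_{k+1}$. Therefore

$$r(S_k)\le2m_k\min\{m_k,\Delta\}.$$

Fix $t$, and let $k_1<\dots<k_q$ be the indices with $2^{t-1}<m_k\le2^t$. By Eq. (3), their cuts are all $\lambda_t$-minimum. For $1<s<q$, both $L_{k_s}$ and $L_{k_s+1}$ lie in $S_{k_q}\setminus S_{k_1}$, and each layer occurs in this way at most twice. Thus, if $q>2$,

$$(q-2)2^{t-1}\le 2|S_{k_q}\setminus S_{k_1}|\le2V(\lambda_t).$$

In all cases $q\le2+2^{2-t}V(\lambda_t)$. Summing over $t$ bounds $D$.

(b) The expected value of term $t$ in part (a) is at most

$$2+4\sqrt2\,B\min\{1,(\Delta/2^t)^{1/2}\}.$$

The minimum equals 1 for $O(\log(2\Delta))$ values of $t$ and decreases geometrically afterwards. □

We next confine the nearly minimum cuts between the minimum cuts of two modified problems. In one the supplies are increased, and in the other they are decreased. Part (a) below is the standard monotonicity property (Refs. 19, 20).

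**Proposition 2.2.** Let $\mu$ and $\nu$ be nonnegative vectors indexed by nodes. Let $T^+$ and $T^-$ be the largest minimizers of $F-\mu$ and $F+\nu$, respectively.

(a) $T^-\subseteq T^+$.

(b) If $\mu_i\ge\theta$ and $\nu_i\ge\theta$ for all $i\in Z$, where $\theta>0$, then
$$V(\lambda,Z)\le 2\lambda/\theta+|T^+\cap Z|-|T^-\cap Z|.$$

**Proof.**

(a) Write $F^+=F-\mu$ and $F^-=F+\nu$. By submodularity,

$$\begin{aligned}F^+(T^+\cup T^-)-F^+(T^+)&\le F^+(T^-)-F^+(T^+\cap T^-)\\&=F^-(T^-)-F^-(T^+\cap T^-)-(\mu+\nu)(T^-\setminus T^+)\le0.\end{aligned}$$

So $T^+\cup T^-$ minimizes $F^+$, and it must equal $T^+$.

(b) Let $S$ and $S'$ be $\lambda$-minimum. The inequality $F^+(T^+)\le F^+(S'\cup T^+)$ and submodularity give

$$\mu(S'\setminus T^+)\le F(S'\cup T^+)-F(T^+)\le F(S')-F(S'\cap T^+)\le\lambda.$$

Likewise, $F^-(T^-)\le F^-(S\cap T^-)$ gives

$$\nu(T^-\setminus S)\le F(S\cap T^-)-F(T^-)\le F(S)-F(S\cup T^-)\le\lambda.$$

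Each of $S'\setminus T^+$ and $T^-\setminus S$ therefore contains at most $\lambda/\theta$ nodes of $Z$. The result follows from part (a) and the inclusion

$$S'\setminus S\subseteq(S'\setminus T^+)\cup(T^+\setminus T^-)\cup(T^-\setminus S).\qquad\square$$

## 3. Problems with Random Supplies

For a density $f$ on the real line whose square root is absolutely continuous, the Fisher information is

$$I(f)=4\int\big((\sqrt f)'\big)^2.$$

We use two facts, both proved in the appendix.

**Fact 1.** Let $u$ have independent components $u_e$, whose densities have Fisher information $I_e$, and let $a$ be a fixed vector. The total variation distance between the distributions of $u+a$ and $u-a$ is at most $(\sum_e a_e^2I_e)^{1/2}$.

**Fact 2.** The uniform distribution on $(0,1)$ is a mixture of densities $f_k$, $k\in\mathbb Z$, with weights $q_k\le2^{-|k|-1}$. The support of $f_k$ has distance at least $2^{-|k|-2}$ from both 0 and 1, and

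$$\sqrt{I(f_k)}\le13\cdot2^{|k|}.$$

By Fact 2, a uniform variable can be generated by first drawing an index $k$, which we call its class, and then drawing from $f_k$. This lets us apply Fact 1 to variables whose own densities are not smooth.

**Proposition 3.1.** Let the problem data be a function of a random vector $u$ as in Fact 1, and write $F_u$ for the cut function. Fix a vector $a$, a set $Z$ of nodes, and $\theta>0$. Suppose that, almost surely,

$$F_{u+a}=F_u-\mu,\qquad F_{u-a}=F_u+\nu,$$

where $\mu$ and $\nu$ are nonnegative, may depend on $u$, and have components at least $\theta$ on $Z$. Then

$$E[V(\lambda,Z)]\le\frac{2\lambda}{\theta}+|Z|\Big(\sum_ea_e^2I_e\Big)^{1/2}.$$

**Proof.** Let $h(u)$ be the number of nodes of $Z$ in the largest minimizer of $F_u$. By Proposition 2.2(b),

$$V(\lambda,Z)\le2\lambda/\theta+h(u+a)-h(u-a).$$

Since $0\le h\le|Z|$, the expected value of $h(u+a)-h(u-a)$ is at most $|Z|$ times the total variation distance in Fact 1. □

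We can now prove the main result.

**Proposition 3.2.** Fix any graph, any capacities in $[0,1]$, and any sets of sources and sinks. Suppose that the supplies of the ordinary nodes are independent and have densities bounded by $\phi>0$. Then:

(a) $E[V(\lambda)]=O(\sqrt{\phi\lambda}\,N^{3/4})$ for all $\lambda>0$.

(b) $E[\Lambda]=O(\sqrt\phi\,N^{3/4}\log(2\Delta)+\log N)$.

The implied constants are absolute.

**Proof.** Part (b) follows from part (a) and Proposition 2.1(b), so we prove part (a).

Write $b_i=Q_i(u_i)$, where $Q_i$ is the quantile function of $b_i$ and the $u_i$ are independent and uniform on $(0,1)$. The distribution function of $b_i$ has Lipschitz constant at most $\phi$. Hence

$$Q_i(v')-Q_i(v)\ge(v'-v)/\phi,\qquad 0<v<v'<1. \tag{5}$$

Generate each $u_i$ as in Fact 2, and condition on all the classes. The $u_i$ remain independent. Let $Z_k$ be the set of ordinary nodes of class $k$, and put $n_k=|Z_k|$. We claim that, for $n_k\ge1$ and every $\delta>0$,

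$$E[V(\lambda,Z_k)\mid\text{classes}]\le\frac{2\lambda\phi}{\delta}+13\cdot2^{|k|}\,\delta\,n_k^{3/2}. \tag{6}$$

If $\delta\ge2^{-|k|-2}$, the last term exceeds $n_k$, so the claim is trivial. Otherwise, let $a_i=\delta$ on $Z_k$ and $a_i=0$ elsewhere. The components of $u+a$ and $u-a$ lie in $(0,1)$. By Eq. (5), these shifts respectively raise and lower each supply in $Z_k$ by at least $\delta/\phi$, and they leave the other supplies unchanged. Proposition 3.1, with $\theta=\delta/\phi$, gives Eq. (6).

Minimizing the right side of Eq. (6) over $\delta$ gives

$$E[V(\lambda,Z_k)\mid\text{classes}]\le2\sqrt{26\,\phi\lambda}\;2^{|k|/2}\,n_k^{3/4},$$

which also holds when $n_k=0$. By concavity,

$$E[n_k^{3/4}]\le(Nq_k)^{3/4}\le N^{3/4}\,2^{-3|k|/4}.$$

All cuts agree on $X\cup Y$, so $V(\lambda)\le\sum_kV(\lambda,Z_k)$. Therefore

$$E[V(\lambda)]\le2\sqrt{26\,\phi\lambda}\;N^{3/4}\sum_{k\in\mathbb Z}2^{-|k|/4}.$$

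The series converges. □

Perturbing the capacities alone would not give such a result for all graphs. If the graph is a single path from a source to a sink and the supplies are zero, then $\Lambda=N-1$ for all positive capacities.

## 4. Auction Algorithms with a Price Ceiling

By a price method we mean an algorithm that maintains a flow and nonnegative, nondecreasing integer prices $p(i)$ such that

$$p(i)\le p(j)+1\quad\text{if }r_{ij}>0,\qquad p(i)=0\quad\text{if }i\text{ is negative}. \tag{7}$$

Summing along a path shows that the price of a node is at most the length of any path of the reduced graph from it to a negative node.

The bound on $\Lambda$ concerns the positive node closest to a negative node. Other positive nodes may be farther away, or may have no augmenting path at all, and a method could spend much work raising their prices. The following rule postpones that work.

**Ceiling Rule.** Maintain a ceiling $H$, initially 1, and raise a price only if it is currently below $H$. When every positive node has price at least $H$, search the reduced graph for an augmenting path. If there is none, stop. Otherwise, double $H$.

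A preflow-push method obeys this rule if it selects only positive nodes of price below $H$. Among these nodes it may use FIFO, highest price, or any other selection. The auction algorithm of Ref. 8, with the negative nodes in the role of the sink, obeys the rule if it starts paths only at nodes of price below $H$ and abandons an iteration when the price of the start node reaches $H$. Indeed, that algorithm raises prices only on its current path, and prices are nonincreasing along this path.

For a bound on total time, we state a simple version in which prices fall by exactly one along each arc of the path. Apart from the ceiling, it is the distance-directed method of Ref. 6, which is close to the first path construction algorithm of Ref. 8.

**Algorithm A1. Path Construction with a Price Ceiling.** Start with any flow, zero prices, and $H=1$.

**Step 1. Select a Start Node.** If some positive node has price below $H$, select one, let $P$ consist of this node alone, and go to Step 2. Otherwise, search for an augmenting path. If there is none, stop; if there is one, double $H$ and repeat Step 1.

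**Step 2. Extend.** Let $i$ be the last node of $P$. If $i$ is negative, go to Step 4. If some $j$ satisfies $r_{ij}>0$ and $p(i)=p(j)+1$, append $j$ to $P$ and repeat Step 2. Otherwise, go to Step 3.

**Step 3. Raise a Price and Contract.** Set

$$p(i)=\min\Big\{H,\ 1+\min_{j:\,r_{ij}>0}p(j)\Big\},$$

where an empty minimum is infinite. Remove $i$ from $P$. Go to Step 1 if $P$ is empty, and to Step 2 otherwise.

**Step 4. Augment.** Send along $P$ the largest amount allowed by the residual capacities and by the absolute surpluses of those end nodes that are ordinary. Go to Step 1.

**Proposition 4.1.** Let $\bar H=\max\{1,2\Lambda\}$.

(a) A price method that obeys the ceiling rule always has $H\le\bar H$ and raises each price at most $\bar H$ times. If a price increase costs time proportional to the degree of the node, the price increases and searches together take $O(\bar H(A+N))$ time.

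(b) Algorithm A1 finds a minimum cut after $O(\bar H(A+N))$ augmentations. Its running time, apart from the selection of start nodes, is $O(\bar H^2(A+N))$.

(c) Dinic's algorithm performs at most $\Lambda$ phases. The Edmonds–Karp algorithm performs $O(\bar H(A+N))$ augmentations.

**Proof.**

(a) When $H$ is about to be doubled, there is an augmenting path of length at most $\Lambda$. Its start node has price at least $H$ by the rule, and at most $\Lambda$ by Eq. (7). Thus the new ceiling is at most $2\Lambda$. Each increase of a price starts from a different integer in $[0,\bar H)$. Finally, there are at most $1+\log_2\bar H$ searches, each taking $O(A+N)$ time.

(b) Step 3 strictly raises a price that is below $H$, and it preserves Eq. (7). Step 4 also preserves Eq. (7): a new arc of the reduced graph leads to a node of higher price, and no node becomes negative. So part (a) applies.

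Each augmentation removes an arc from the reduced graph or permanently reduces a nonzero surplus to zero. Between two removals of $(i,j)$, flow must be sent from $j$ to $i$, so $p(i)$ rises by at least 2. Each arc is therefore removed at most $\bar H$ times, which bounds the number of augmentations.

Every augmenting path used has fewer than $\bar H$ arcs. Every extension is either undone by one of the at most $N\bar H$ contractions or belongs to such a path. An arc $(i,j)$ that fails the test in Step 2 continues to fail it until $p(i)$ rises. Hence the arcs at each node can be examined in a fixed order, restarting only after a price increase, in $O(\bar H(A+N))$ total time. Adding these contributions proves the time bound. At termination, Eq. (3) identifies a minimum cut.

(c) The length of a shortest augmenting path increases strictly from one phase to the next (Ref. 5), and it lies between 1 and $\Lambda$. In the Edmonds–Karp algorithm, the distance from a node to the negative nodes never decreases (Ref. 4). The removal count of part (b) applies with these distances as prices. □

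To combine Propositions 3.2 and 4.1, assume that $A\ge N$ and $\phi\ge1$, and put

$$M=\sqrt\phi\,N^{3/4}\log N.$$

Under the ceiling rule, the expected work for price increases is $O(MA)$. Dinic's algorithm takes $O(MA\log N)$ expected time when each phase is implemented in $O(A\log N)$ time with dynamic trees (Ref. 24). By Markov's inequality, the time bound of Algorithm A1 is $O(M^2A/\eta^2)$ with probability at least $1-\eta$.

For constant $\phi$ and $\eta$, and up to logarithms, the familiar bounds $O(NA)$ and $O(N^2A)$ thus become $O(N^{3/4}A)$ and $O(N^{3/2}A)$. The improvement remains a power of $N$ for Gaussian perturbations as small as $N^{-1/2+\epsilon}$, for any fixed $\epsilon>0$.

## 5. Lower Bound

We construct a long layered graph whose cuts are just wide enough to absorb the fluctuations of the total supply. This balance between a cut capacity and the square root of a volume is the comparison of Imry and Ma (Ref. 25).

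In this section, a shortest augmenting path method starts from the zero flow and repeatedly augments, as in Step 4, along an augmenting path of minimum length. It stops when no augmenting path remains.

**Proposition 5.1.** Let $N$ be sufficiently large and $1\le\phi\le\sqrt N$. There is a problem with $N$ nodes, unit capacities, no sources or sinks, and independent supplies, each uniform on an interval of length $1/\phi$, for which the following hold with probability at least $0.99$:

(a) Every shortest augmenting path method, however it breaks ties, uses a path of length at least $\sqrt\phi\,N^{3/4}/35$. In particular, $\Lambda$ is at least this large.

(b) Algorithm A1, started from the zero flow and always selecting a positive node of lowest price, spends $\Omega(\sqrt\phi\,N^{3/4}A)$ time on price increases, if each increase examines the arcs leaving the node.

**Proof.**

(a) Put

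$$w=\lceil16N^{1/4}\phi^{-1/2}\rceil,\qquad D=\lfloor N/(2w)\rfloor.$$

Then $16\le w\le17N^{1/4}\phi^{-1/2}$. For large $N$, we have $D\ge3$ and $D-1\ge\sqrt\phi\,N^{3/4}/35$.

Form layers $1,\dots,D$ of $w$ nodes each. Join every two nodes in consecutive layers by arcs in both directions. Let the variables $\xi_i$ be independent and uniform on $[-1/(2\phi),1/(2\phi)]$, and set

$$b_i=\begin{cases}w/8+\xi_i,&\text{in layer }1,\\ \xi_i,&\text{in layers }2,\dots,D-1,\\ -w/8+\xi_i,&\text{in layer }D.\end{cases}$$

The remaining nodes, at least $N/2$ of them, form a separate complete directed graph with supplies uniform on $[1,1+1/\phi]$. This component has no augmenting path, and we ignore it in part (a).

List the layered nodes layer by layer. By Kolmogorov's inequality, the probability that some initial sum of the $\xi_i$ exceeds $w^2/32$ in absolute value is at most

$$\frac{N}{24\phi^2}\cdot\frac{32^2}{w^4}<0.01.$$

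We may therefore assume that all supplies are nonzero and that

$$\Big|\sum_{i\in W}\xi_i\Big|\le w^2/16\quad\text{for every union }W\text{ of consecutive layers}. \tag{8}$$

It follows that $b(W)\le w^2/4$ for every such $W$. Also, $|b_i|\le w/4$ for all layered nodes. We now make three observations.

(i) *If the layered graph has both a positive and a negative node, it has an augmenting path.*

Let $U$ be the set of all layered nodes, and consider any $R\subseteq U$. Let $\hat R$ be the union of the layers that have more than half of their nodes in $R$. Let $m_k\le w/2$ be the number of nodes of layer $k$ on which $R$ and $\hat R$ differ.

If layers $k$ and $k+1$ are on the same side of $\hat R$, the number of arcs between them that leave $R$ is

$$m_k(w-m_{k+1})+m_{k+1}(w-m_k)\ge(w/2)(m_k+m_{k+1}).$$

If they are on different sides, this number is

$$(w-m_k)(w-m_{k+1})+m_km_{k+1}\ge w^2/2\ge w^2/4+(w/4)(m_k+m_{k+1}).$$

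Let $K$ be the number of consecutive pairs of layers on different sides. Summing over all pairs, and using $b(R)\le b(\hat R)+(w/4)\sum_km_k$, we obtain

$$F(R)\ge Kw^2/4-b(\hat R).$$

If $K\ge1$, then $\hat R$ consists of at most $K$ groups of consecutive layers, so $F(R)\ge0$. If $K=0$, then $\hat R$ is empty or equals $U$. In every case,

$$F(R)\ge\min\{0,F(U)\}. \tag{9}$$

Suppose that there are positive and negative nodes but no augmenting path. Let $R$ be the set reachable from the positive nodes. By Eq. (2), $F(R)=-g(R)<0$ and $F(R)<-g(U)=F(U)$. This contradicts Eq. (9).

(ii) *Call a layer $k$, with $1<k<D$, live if it contains a node of nonzero surplus. A shortest augmenting path has no interior node in a live layer.*

Augmentations move surpluses toward zero and never past it. Moreover, an interior node of a shortest augmenting path has zero surplus, since otherwise part of the path would be a shorter augmenting path.

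Let $v$ be a node of layer $k$ whose current surplus is nonzero. It has never been an interior node of a path used by the method. The residual capacities at $v$ have therefore changed by less than $|b_v|\le1/2$, so all arcs into and out of $v$ are still in the reduced graph.

Suppose that a shortest augmenting path had an interior node $i$ in layer $k$. If $v$ is negative, we could follow the path to the predecessor of $i$ and then go to $v$. If $v$ is positive, we could go from $v$ to the successor of $i$ and then follow the path. Either choice gives a shorter augmenting path, a contradiction.

(iii) *While layer $k$ is live, and immediately after the augmentation that ends this state, the net flow between it and either neighboring layer is at most $w/2$ in absolute value.*

By (ii), flow has entered or left layer $k$ only on the last or first arc of an augmenting path. The total of these amounts is at most the sum of $|b_i|$ over the layer, which is at most $w/2$.

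Now consider the first time at which no layer is live, or the end of the run if there is no such time. If live layers remain, let $k$ and $k'$ be the first and the last of them. Otherwise, let $k=k'$ be a layer that was live just before the most recent augmentation.

All nodes in layers $2,\dots,k-1$ have zero surplus. By Eq. (8) and (iii), the total surplus of layer 1 is at least

$$w^2/8-w^2/16-w/2>0.$$

The same argument with $k'$ shows that layer $D$ has negative total surplus. By (i), an augmenting path exists. The run has therefore not ended, and no layer is live. All positive layered nodes are now in layer 1 and all negative nodes are in layer $D$. The next augmenting path has length at least $D-1$.

(b) An augmenting path used by Algorithm A1 has length equal to the price of its start node. If this is the lowest price of any positive node, Eq. (7) shows that the path is shortest. Part (a) therefore applies. When the long path is used, every positive node has price at least $D-1$, including all nodes of the complete component.

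No flow ever moves in that component. By Eq. (7), its prices differ by at most 1, so each increase is by at most 2. Thus at least $N/2$ nodes undergo at least $(D-1)/2$ increases each, and every increase examines at least $N/2-1$ arcs. The work is $\Omega(DN^2)=\Omega(DA)$. □

Part (b) concerns Algorithm A1 as stated, since a global recomputation of prices would discard the complete component. Part (a) is unaffected by such devices.

## 6. Grids with Random Capacities

The GRID-SQ test problems of Ref. 8 have no supplies at interior nodes, but the two arcs between neighboring nodes have random capacities. When these capacities are independent, they can play the role of supplies. Raising one and lowering the other by the same amount changes every cut exactly as a transfer of supply between the two nodes would.

Consider the node set $\{1,\dots,L\}^d$, where $L\ge2$, so that $N=L^d$. We call the last coordinate the height. Nodes at height 1 are sources, nodes at height $L$ are sinks, and all supplies are zero. Each pair of nodes at distance 1, called an edge, is joined by arcs in both directions.

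**Proposition 6.1.** Fix $d\ge3$, and let all arc capacities be independent and uniform on $[0,1]$. Then

$$E[\Lambda]=O\big(N^{3/4+1/(2d)}\big),$$

where the constant depends only on $d$.

**Proof.** Generate the capacities as in Fact 2. Let $I_{ij}$ be the Fisher information of the density associated with the class of arc $(i,j)$. Assign to the edge $\{i,j\}$ the weight $I_{ij}+I_{ji}$. These weights are independent. By Fact 2, a weight exceeds $s\ge1$ with probability $O(s^{-1/2})$.

The ends of each vertical edge $e$ are joined by three edge-disjoint paths of length at most 3. One is $e$ itself. Each of the others consists of the remaining sides of a unit square containing $e$, with the two squares taken in different horizontal directions. Choose the path of least total weight, and call this weight $\rho_e$. The three totals are independent, so

$$\Pr(\rho_e>s)=O(s^{-3/2}),\qquad E[\rho_e]=O(1). \tag{10}$$

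For every vertical edge from height $k$ to height $k+1$, send $k$ units along its chosen path, from the lower end to the upper end. Let $J_{ij}=-J_{ji}$ be the resulting net amount sent from $i$ to $j$. The vector $J$ is determined by the classes, and it need not satisfy the capacity constraints.

Every node other than a sink has net outflow 1 under $J$. Thus, for every cut $S$,

$$\sum_{i\in S,\,j\notin S}J_{ij}=|S|. \tag{11}$$

An edge belongs to at most $2d$ chosen paths, and each carries at most $L$ units. Hence

$$\mathcal I:=\sum_{(i,j)\in\mathcal A}J_{ij}^2I_{ij}\le2dL^2\sum_e\rho_e.$$

By Eq. (10), $E[\mathcal I]=O(L^2N)$.

Condition on the classes, and apply Proposition 3.1 with $u=c$, $a=-\delta J$, and $Z=\mathcal N$. The shifted capacities may leave $[0,1]$, but the sums $c_{ij}+c_{ji}$ do not change, so the cut functions remain submodular. By Eq. (11),

$$F_{c+a}(S)=F_c(S)-\delta|S|,\qquad F_{c-a}(S)=F_c(S)+\delta|S|.$$

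We may therefore take $\theta=\delta$, and we obtain

$$E[V(\lambda)\mid\text{classes}]\le2\lambda/\delta+N\delta\sqrt{\mathcal I}.$$

Minimizing over $\delta$, taking expectations, and using concavity gives

$$E[V(\lambda)]\le2\sqrt{2\lambda N}\,\big(E[\mathcal I]\big)^{1/4}=O\big(\sqrt\lambda\,N^{3/4}L^{1/2}\big).$$

Since $\Delta\le2d$ and $L=N^{1/d}$, Proposition 2.1(b) completes the proof. □

Proposition 4.1 applies to these problems as well. In three dimensions, for example, the expected work for price increases under the ceiling rule is $O(N^{23/12})$, whereas the standard bound is $O(N^2)$.

## 7. Conclusions

We draw two conclusions about price methods for max-flow:

(i) Long shortest augmenting paths require the supplies to be finely tuned to the capacities. Independent perturbations of all supplies, even polynomially small ones, reduce the largest such length by a power of $N$ on every graph with bounded capacities. No expansion, symmetry, or integrality is needed.

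(ii) For perturbations comparable to the largest capacity, the worst-case exponent over all graphs is exactly $3/4$. A price ceiling transfers the upper bound to auction and preflow-push methods, whichever selection rule they use below the ceiling.

These results do not account for the much smaller counts reported in Ref. 8, and three cases remain unsettled. First, the exponent in Proposition 6.1 would equal 1 for $d=2$, so we obtain no improvement for the square grids of Ref. 8 unless their supplies are also perturbed. Second, we prove nothing for highest price or FIFO selection without the ceiling. Third, the exponent may be smaller for sparse graphs. For $\phi=1$, the layered graph of Section 5 has $O(N^{5/4})$ arcs. Using it on $N^{4/5}$ nodes shows only that, for graphs with $O(N)$ arcs, the exponent lies between $3/5$ and $3/4$.

## 8. Appendix: Two Facts about Densities

**Proof of Fact 1.** This is the standard estimate by Hellinger distance; see also Ref. 23. Let $h_e$ be the square root of the density of $u_e$. Writing a difference of translates as an integral of $h_e'$ gives

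$$\|h_e(\cdot-a_e)-h_e(\cdot+a_e)\|_2\le2|a_e|\,\|h_e'\|_2=|a_e|\sqrt{I_e}.$$

The inner product $\gamma_e\in[0,1]$ of these two translates therefore satisfies $2(1-\gamma_e)\le a_e^2I_e$. Let $f^+$ and $f^-$ be the joint densities of $u+a$ and $u-a$. By independence,

$$\big\|\sqrt{f^+}-\sqrt{f^-}\big\|_2^2=2\Big(1-\prod_e\gamma_e\Big)\le2\sum_e(1-\gamma_e)\le\sum_ea_e^2I_e.$$

Finally, the Cauchy–Schwarz inequality gives

$$\tfrac12\int|f^+-f^-|\le\tfrac12\big\|\sqrt{f^+}-\sqrt{f^-}\big\|_2\,\big\|\sqrt{f^+}+\sqrt{f^-}\big\|_2\le\big\|\sqrt{f^+}-\sqrt{f^-}\big\|_2.\qquad\square$$

**Proof of Fact 2.** Put $z_k=2^{k-1}$ for $k\le0$, and $z_k=1-2^{-k-1}$ for $k\ge0$. The lengths

$$\alpha_k=z_k-z_{k-1},\qquad\beta_k=z_{k+1}-z_k$$

both lie in $[2^{-|k|-2},2^{-|k|-1}]$. Define

$$\chi_k(v)=\begin{cases}\sin^2\big(\pi(v-z_{k-1})/(2\alpha_k)\big),&z_{k-1}\le v\le z_k,\\ \cos^2\big(\pi(v-z_k)/(2\beta_k)\big),&z_k\le v\le z_{k+1},\\0,&\text{otherwise}.\end{cases}$$

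These functions sum to 1 on $(0,1)$. Set

$$q_k=\int\chi_k=(\alpha_k+\beta_k)/2\le2^{-|k|-1},\qquad f_k=\chi_k/q_k.$$

The support $[z_{k-1},z_{k+1}]$ has distance at least $2^{-|k|-2}$ from 0 and 1. The square root of $f_k$ is absolutely continuous, and direct integration gives

$$I(f_k)=\frac4{q_k}\cdot\frac{\pi^2}{8}\Big(\frac1{\alpha_k}+\frac1{\beta_k}\Big)=\frac{\pi^2}{\alpha_k\beta_k}\le16\pi^2\,4^{|k|}.$$

Since $4\pi<13$, the result follows. □
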